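\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\I}{\mathcal{I}}
\newcommand{\e}{\mathrm{e}}

\title{A sharp braking limit for switching between cruise control and linear adaptive cruise control in platoons at the set speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shang and Wang proposed to improve string-unstable adaptive cruise control (ACC) by redesigning only the weight that blends it with cruise control (CC). We ask how large a slowdown the best such weight can absorb. We consider identical vehicles with a string-unstable linear ACC law, starting at their common set speed and equilibrium gap, behind a leader that brakes. The answer depends on the front delay $\tau_f=\max_{\lambda>0}\lambda^{-1}\log(1/T(\lambda))$, where $T$ is the ACC transfer function.

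Let $\Delta$ be the speed drop and $\rho$ the gap that each vehicle may give up. If $\tau_f\Delta<\rho$, ideal switching across an explicit curved threshold keeps platoons of every length safe under all sufficiently gentle braking. If $\tau_f\Delta\ge\rho$, a long enough platoon is unsafe however gently the leader brakes. This converse holds for all gains if the followers never accelerate. Under an explicit inequality on the gains it holds for every switching law, even with communication and preview. In the same two settings we find the leading asymptotics of the longest safe platoon under slow constant braking, when $\rho/\Delta$ lies between the ACC time headway and $\tau_f$. The calibration used by Shang and Wang satisfies the inequality. For it, no switching law avoids a collision when the leader of a ten-vehicle platoon stops from $25$~m/s at $1.1$~m/s$^2$.
\end{abstract}

\noindent\textbf{Keywords:} Cruise control $\cdot$ Adaptive cruise control $\cdot$ Mode switching $\cdot$ String stability $\cdot$ Front propagation

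\section{Introduction}

Field tests indicate that commercial adaptive cruise control (ACC) systems amplify speed disturbances along a platoon~\cite{gunter}. Their algorithms are proprietary, so remedies that leave the algorithm alone are attractive. Shang and Wang~\cite{SW} recently proposed one. They write the acceleration as a convex combination of a cruise control (CC) command and a linear ACC command, and they tune the sigmoid weight in this combination. At a chosen operating speed, the tuned model is linearly string stable and carries more traffic.

Their safety constraint concerns the position of the switching threshold. It does not control the gaps during a large slowdown, and their optimization covers only one family of weights. This leaves a basic question about the approach. \emph{If the two controllers are fixed and the weight is completely free, how much braking can a platoon absorb?}

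Existing safety guarantees either need favorable gains or replace the controller. Lunze~\cite{lunze} obtains collision avoidance from external positivity, which implies string stability. Theodosis \textit{et al.}~\cite{theodosis} give safe invariant sets for the linear ACC law under a gain condition that also implies string stability. The nonlinear designs in~\cite{karafyllis,theodosis,trakas} use new control laws. Known impossibility results concern linear time-invariant controllers~\cite{seiler,middleton}, or nonlinear controllers that have no access to absolute speed and face disturbances on every vehicle~\cite{farnam}. A CC/ACC blend is nonlinear and uses absolute speed, so these results do not apply to it.

The closest work in method is on front propagation. Ward and Wilson~\cite{ward} computed the signal velocities of linearized car-following models in order to classify their instabilities. The constant $\tau_f$ below is the reciprocal of a linear spreading speed of this kind, measured in vehicles per second. Its variational formula and the use of exponential weights are classical~\cite{weinberger,saarloos}, and the linear speed is known to bound nonlinear fronts in certain pattern-forming equations~\cite{ebert}. We also use storage functions~\cite{willems}, sliding motions~\cite{filippov} and Newell's car-following constructions~\cite{newell61,newell02}. To our knowledge, a spreading speed has not previously been identified as the exact safety limit of a switching design problem.

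We answer the question for identical vehicles with a string-unstable linear ACC law that start in equilibrium at their set speed. The contributions are: i) a proof that braking cannot travel upstream faster than one vehicle per $\tau_f$ seconds, up to an exponentially small precursor, valid for all gains when followers never accelerate and for arbitrary switching under condition~\eqref{eq:C}; ii) a memoryless threshold rule that comes arbitrarily close to this limit under gentle braking, which yields a necessary and sufficient safety criterion in both settings (Theorem~\ref{thm:main}); and iii) the asymptotic length of the longest safe platoon under slow constant braking, when the criterion fails strictly but the final ACC equilibrium gap exceeds the safe minimum (Theorem~\ref{thm:length}).

Section~\ref{sec:model} sets up the problem and Section~\ref{sec:eq} describes the initial equilibrium. Section~\ref{sec:front} proves the obstruction, and Section~\ref{sec:design} constructs the matching designs. Section~\ref{sec:num} evaluates the results for calibrated gains, and Section~\ref{sec:conc} concludes.

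\section{The unified model with a free switching law}\label{sec:model}

\subsection{Vehicle Dynamics}

Vehicle $0$ leads and vehicles $1,\dots,N$ follow. As in~\cite{SW}, the gap $s_i$ and speed $v_i$ obey
\begin{equation}\label{eq:model}
\dot s_i=v_{i-1}-v_i,\qquad
\dot v_i=\I_i\,k_P(v_d-v_i)+(1-\I_i)\big[k_1(s_i-\tau v_i-\eta)+k_2\dot s_i\big].
\end{equation}
The gains $k_P,k_1,k_2$, the time headway $\tau$, the jam distance $\eta$ and the set speed $v_d$ are positive. Throughout, the ACC law is assumed to be string unstable:
\begin{equation}\label{eq:U}
k_2\tau+\tfrac12k_1\tau^2<1 .
\end{equation}
In~\cite{SW} the weight is
\begin{equation}\label{eq:sigmoid}
\I_i=\tfrac12\big[1+\tanh\big(\alpha(s_i-s_c(v_i))\big)\big],
\end{equation}
with the affine threshold $s_c(v)=s_0+\tau_cv$. Here each $\I_i$ may be any measurable function from $[0,\infty)$ to $[0,1]$. We call the resulting solution a \emph{motion}. Every switching law produces motions in this sense, whether it uses memory, communication or advance knowledge of the leader.

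\subsection{Braking Maneuvers and Safety}

A \emph{maneuver of size $\Delta\in(0,v_d]$ and rate $b>0$} is a nonincreasing, $b$-Lipschitz leader speed that starts at $v_d$, reaches $v_d-\Delta$ in finite time and stays there. The \emph{ramp} is the maneuver $v_0=v_d-\min\{bt,\Delta\}$.

Fix a minimum gap $s_{\min}\ge0$. A motion is \emph{safe} if $s_i(t)\ge s_{\min}$ for all $i$ and $t$. It is \emph{monotone} if no follower ever accelerates.

\begin{remark}[Limits of motions]\label{rem:limit}
Fix $N$, and take a sequence of motions whose initial states converge and whose leader speeds converge locally uniformly. System~\eqref{eq:model} is affine in the state with bounded coefficients, so these motions are uniformly Lipschitz on bounded time intervals. Along a subsequence, the states converge locally uniformly and the weights converge weakly-$*$. The limit is a motion with the limiting weights.
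\end{remark}

\section{Equilibrium state analysis}\label{sec:eq}

The CC command vanishes at the set speed. Hence, for every weight below $1$, and in particular for~\eqref{eq:sigmoid} with any $\alpha$ and $s_c$, the only equilibrium gap at that speed is
\[
s^*=\eta+\tau v_d .
\]
Unless stated otherwise, all motions start from $v_i=v_d$ and $s_i=s^*$. We assume that the \emph{gap reserve} $\rho=s^*-s_{\min}$ is positive.

Define the lost speed, lost distance and lost gap by
\[
w_i=v_d-v_i,\qquad d_i(t)=\int_0^tw_i,\qquad y_i=s^*-s_i=d_{i-1}-d_i,
\]
all extended by zero to $t<0$. Then~\eqref{eq:model} becomes
\begin{equation}\label{eq:dev}
\dot y_i=w_{i-1}-w_i,\qquad \dot w_i=-\I_ik_Pw_i+(1-\I_i)H_i,\qquad
H_i=k_1(y_i-\tau w_i)+k_2(w_{i-1}-w_i).
\end{equation}
Here $H_i$ is the deceleration that ACC requests. Safety means $y_i\le\rho$.

\begin{lemma}\label{lem:mono}
Let $w_0,\dots,w_N$ be locally Lipschitz, nondecreasing and zero at $t=0$. They form a motion if and only if $\dot w_i\le H_i$ almost everywhere for $1\le i\le N$.
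\end{lemma}

\begin{proof}
If $\dot w_i\le H_i$, then $-k_Pw_i\le\dot w_i\le H_i$. Take $\I_i=(H_i-\dot w_i)/(H_i+k_Pw_i)$, and $\I_i=1$ where the denominator vanishes.

Conversely, consider a motion. Where $w_i>0$, the number $\dot w_i\ge0$ is a convex combination of $H_i$ and a negative number, so $\dot w_i\le H_i$. Where $w_i=0$, also $d_i=0$. Then $H_i=k_1d_{i-1}+k_2w_{i-1}\ge0$ and $\dot w_i=(1-\I_i)H_i\le H_i$.
\end{proof}

\section{String instability and the braking front}\label{sec:front}

\subsection{The Front Delay}

The transfer function of pure ACC is
\[
T(z)=\frac{k_1+k_2z}{P(z)},\qquad P(z)=z^2+(k_2+k_1\tau)z+k_1 .
\]
String stability is read from $T$ on the imaginary axis. We use the positive real axis instead, and define the \emph{front delay}
\begin{equation}\label{eq:tauf}
\tau_f=\sup_{\lambda>0}\frac{\psi(\lambda)}{\lambda},\qquad \psi(\lambda)=-\log T(\lambda).
\end{equation}

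\begin{lemma}\label{lem:psi}
The function $\lambda\psi'-\psi$ has a single positive zero $\lambda_f$, where it changes from positive to negative. The supremum in~\eqref{eq:tauf} is attained at $\lambda_f$, and $\tau_f>\tau$. Moreover, $|T(\lambda_f+j\omega)|<T(\lambda_f)$ for all real $\omega\ne0$.
\end{lemma}

\begin{proof}
Put $x=\lambda+k_1/k_2$ and write $P=x^2+Bx+C$. Then $B=k_2+k_1\tau-2k_1/k_2>-2x$, and $C=(k_1/k_2)^2(1-k_2\tau)>0$ by~\eqref{eq:U}. We have
\[
-P^2\psi''=P'^2-2P-\frac{P^2}{x^2}=x^2-4C-\frac{2BC}{x}-\frac{C^2}{x^2}.
\]
The derivative of the right side is $2(x^4+BCx+C^2)/x^3>2(x^2-C)^2/x^3\ge0$. Its value at $\lambda=0$ is $2k_1(k_2\tau+\frac12k_1\tau^2-1)<0$, and it tends to $+\infty$. So $\psi''$ is first positive and then negative.

The function $\lambda\psi'-\psi$ vanishes at $0$, has derivative $\lambda\psi''$, and tends to $-\infty$. It therefore has a single positive zero $\lambda_f$, and $\psi''(\lambda_f)<0$. Thus $\psi/\lambda$ increases strictly from $\psi'(0)=\tau$ until $\lambda_f$, and then decreases. The last claim follows from
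\[
\frac{|T(\lambda+j\omega)|^2}{T(\lambda)^2}
=\frac{1+\omega^2/x^2}{1+\omega^2/x^2-\psi''(\lambda)\omega^2+\omega^4/P(\lambda)^2}.\qedhere
\]
\end{proof}

\begin{remark}
If~\eqref{eq:U} fails, then $(k_1+k_2\lambda)\e^{\lambda\tau}-P(\lambda)\ge(k_2\tau+\frac12k_1\tau^2-1)\lambda^2\ge0$, and so $\tau_f=\tau$. The front delay exceeds the time headway exactly when ACC is string unstable.
\end{remark}

\subsection{A Bound on the Front}

Fix a maneuver of rate $b$ and a number $\lambda>0$. Put $\gamma=T(\lambda)$ and
\begin{equation}\label{eq:M}
M_n=\sup_t\,\gamma^{-n}\e^{-\lambda t}d_n(t).
\end{equation}
For $\lambda=\lambda_f$ this gives $d_n(t)\le M_n\e^{\lambda_f(t-n\tau_f)}$. A bound on $M_n$ therefore says that vehicle $n$ has hardly reacted before time $n\tau_f$. We derive such a bound in two cases.

\medskip\noindent\textbf{Case (i): monotone motions.}
By Lemma~\ref{lem:mono}, $R_i=H_i-\dot w_i\ge0$. Also $0\le\dot w_i\le k_1d_{i-1}+k_2w_{i-1}$, so by induction all signals grow at most polynomially. Their Laplace transforms satisfy
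\begin{equation}\label{eq:laplace}
\hat d_i(z)=T(z)\hat d_{i-1}(z)-\hat R_i(z)/P(z),\qquad \operatorname{Re}z>0 .
\end{equation}
Hence $\hat d_n(\lambda)\le\gamma^n\hat d_0(\lambda)\le\gamma^nb/\lambda^3$. Since $x\le\e^{\lambda x}/(\e\lambda)$ and $\dot w_n\ge0$,
\[
d_n(t)=\int_0^t(t-r)\dot w_n(r)\,dr\le\frac{\e^{\lambda t}}{\e\lambda}\,\lambda^2\hat d_n(\lambda).
\]
Thus $M_n\le b/(\e\lambda^2)$.

For the borderline case we need slightly more. Let $\lambda=\lambda_f$, $z=\lambda+j\omega$ and $F_i(\omega)=\gamma^{-i}\hat d_i(z)$. The numbers
\[
\varepsilon_i=F_{i-1}(0)-F_i(0)=\gamma^{-i}\hat R_i(\lambda)/P(\lambda)
\]
are nonnegative, and their sum is at most $b/\lambda^3$. From~\eqref{eq:laplace} and $|\hat R_i(z)|\le\hat R_i(\lambda)$,
\[
|F_i|\le\frac{|T(z)|}{\gamma}|F_{i-1}|+\varepsilon_i\frac{P(\lambda)}{|P(z)|},
\qquad\text{while}\qquad |F_0|\le\frac{b}{\lambda|z|^2}.
\]
Fourier inversion gives $M_n\le J_n+\sum_{i=1}^n\varepsilon_iJ_{n-i}$, where
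\[
J_k=\frac1{2\pi}\int_{\mathbb R}\Big(\frac{|T(z)|}{\gamma}\Big)^k\Big(\frac{b}{\lambda|z|^2}+\frac{P(\lambda)}{|P(z)|}\Big)d\omega .
\]
By Lemma~\ref{lem:psi} and dominated convergence, $J_k\to0$. Averaging over $n$ yields
\[
\min_{1\le n\le N}M_n\le\frac{1+b/\lambda^3}{N}\sum_{k=0}^NJ_k\longrightarrow0 .
\]

\medskip\noindent\textbf{Case (ii): arbitrary motions.}
Now $R_i$ can be negative: a follower can let ACC brake too much and then use CC to keep the extra gap. We control this with a storage function common to both modes. Define
\[
\chi=\frac{2\lambda(\lambda+k_1\tau)}{k_1T(\lambda)}-\frac1{T(\lambda)^2},\qquad
\mu=\frac{2\lambda(\lambda+k_P)}{P(\lambda)}-1,
\]
and assume
\begin{equation}\label{eq:C}
\chi>0\qquad\text{and}\qquad\chi\mu>1 .
\end{equation}
When $\chi>0$, this is a lower bound on the CC gain $k_P$.

Write $(u,y,w)=(w_{i-1},y_i,w_i)$ and $P=P(\lambda)$, and set
\[
V=ay^2+\frac{\lambda}{P}w^2,\qquad a=\frac{\gamma k_1}{\lambda+k_1\tau},\qquad
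\zeta=\frac{\lambda+k_1\tau}{\gamma P},\qquad \tilde u=u-\frac w\gamma,\qquad \tilde y=y-\zeta w .
\]
Then $a\zeta=k_1/P$, $1/\gamma=1+\lambda\zeta$ and $\chi a^2=2\lambda a-a^2/\gamma^2$. Along~\eqref{eq:dev},
\begin{equation}\label{eq:Q}
Q:=\gamma^2u^2-w^2+2\lambda V-\dot V=(1-\I_i)Q_0+\I_iQ_1,
\end{equation}
where
\begin{align*}
Q_0&=\gamma^2u^2-2auy+2\lambda ay^2-\frac{2\lambda k_2}{P}uw+2\Big(a-\frac{\lambda k_1}{P}\Big)yw+\Big(1-\frac{2k_1}{P}\Big)w^2\\
&=(\gamma\tilde u-a\tilde y/\gamma)^2+\chi a^2\tilde y^2,\\
Q_1&=(\gamma u-ay/\gamma)^2+\chi a^2y^2+2ayw+\mu w^2 .
\end{align*}
By~\eqref{eq:C}, $Q_0$ is positive definite in $(\tilde u,\tilde y)$ and $Q_1$ is positive definite in $(u,y,w)$. In addition,
\[
\dot w-\lambda w=(1-\I_i)(k_1\tilde y+k_2\tilde u)-\I_i(k_P+\lambda)w .
\]
Convexity of the square now gives $Q\ge c(\dot w-\lambda w)^2$, with $c>0$ independent of the weight.

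Multiply~\eqref{eq:Q} by $\e^{-2\lambda t}$ and integrate, using $V(0)=0$ and $V\ge0$. For $f_i=\gamma^{-i}\e^{-\lambda t}w_i$ we obtain, in the norm of $L^2(0,\infty)$,
\begin{equation}\label{eq:energy}
\|f_i\|^2+c\|\dot f_i\|^2\le\|f_{i-1}\|^2,\qquad \|f_0\|^2\le\frac{b^2}{4\lambda^3}.
\end{equation}
By the Cauchy--Schwarz inequality,
\[
M_n\le\frac{\|f_n\|}{\sqrt{2\lambda}}\le\frac{b}{\sqrt8\,\lambda^2}\le\frac{b}{\e\lambda^2}.
\]
Summing~\eqref{eq:energy} shows that some $n\in\{1,\dots,N\}$ has $\|\dot f_n\|^2\le\|f_0\|^2/(cN)$. For this $n$,
\[
\lambda^2M_n^2\le\sup_t f_n^2\le2\|f_n\|\|\dot f_n\|=O(N^{-1/2}).
\]

The two cases prove the following.

\begin{proposition}\label{prop:front}
Consider all monotone motions behind a maneuver of rate $b$, or all motions if~\eqref{eq:C} holds at $\lambda$. Then $M_n\le b/(\e\lambda^2)$ for every $n$. If $\lambda=\lambda_f$, then also $\min_{1\le n\le N}M_n\to0$ as $N\to\infty$, uniformly over these motions.
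\end{proposition}

\subsection{Consequences for Safety}

Let $\bar t=\int_0^\infty(1-w_0/\Delta)\,dt$ be the mean braking time of the maneuver. For the ramp, $\bar t=\Delta/(2b)$. We have $d_0(t)\ge\Delta(t-\bar t)$ for all real $t$. Summing $y_i\le\rho$ shows that a safe motion satisfies, for all $n\le N$ and all real $t$,
\begin{equation}\label{eq:sum}
n\rho\ge d_0(t)-d_n(t)\ge\Delta(t-\bar t)-M_n\e^{\lambda t-n\psi(\lambda)} .
\end{equation}

\begin{theorem}\label{thm:no}
Fix a maneuver of size $\Delta$ and rate $b$.
\begin{enumerate}
\item[(a)] For every $\lambda>0$, a safe monotone motion of $N$ followers satisfies
\begin{equation}\label{eq:Nbound}
N\Big(\frac{\psi(\lambda)}{\lambda}-\frac\rho\Delta\Big)\le\bar t-\frac1\lambda\log\frac{\lambda\Delta}{b}.
\end{equation}
If~\eqref{eq:C} holds at $\lambda$, every safe motion satisfies~\eqref{eq:Nbound}.
\item[(b)] If $\tau_f\Delta\ge\rho$, then for all large $N$ no monotone motion is safe. If in addition~\eqref{eq:C} holds at $\lambda_f$, then for all large $N$ no motion is safe.
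\end{enumerate}
\end{theorem}

\begin{proof}
(a) In~\eqref{eq:sum}, take $n=N$, use $M_N\le b/(\e\lambda^2)$, and choose $t$ so that $\e^{\lambda t-N\psi(\lambda)}=\e\lambda\Delta/b$.

(b) Take $\lambda=\lambda_f$ and $t=n\tau_f+\bar t+1$. Then~\eqref{eq:sum} gives $M_n\ge\Delta\e^{-\lambda_f(\bar t+1)}$ for all $1\le n\le N$. For large $N$ this contradicts Proposition~\ref{prop:front}.
\end{proof}

\begin{remark}[Nearby initial states]
Suppose that no motion is safe for a given $N$ and maneuver. By Remark~\ref{rem:limit}, the same holds for all sufficiently close initial states and leader speeds, because a limit of safe motions is safe. This covers equilibria of~\eqref{eq:sigmoid} at speeds slightly below $v_d$.
\end{remark}

\begin{remark}[Throughput]\label{rem:flow}
Let the platoon start at speed $v_d$ with a common gap $s^\circ\ge s^*$, and measure $y_i$ from $s^\circ$. ACC then requests $H_i-k_1(s^\circ-s^*)\le H_i$, so monotone motions still satisfy $\dot w_i\le H_i$. The monotone parts of Theorem~\ref{thm:no} therefore hold with $\rho=s^\circ-s_{\min}$. If some maneuver lets such platoons of every length stop safely and monotonically, their flow is less than $v_d/(\tau_fv_d+s_{\min}+l)$, where $l$ is the vehicle length.
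\end{remark}

\section{Optimal switching design}\label{sec:design}

\subsection{A Braking Profile That Can Be Passed On}

Fix a lag $\theta>\tau_f$. We look for a braking profile that each vehicle can copy from its predecessor $\theta$ seconds later. For integers $p\ge2$ and $\lambda\ge0$, put
\begin{equation}\label{eq:G}
G_p(\lambda)=k_1\int_0^\theta\Big(1+\frac{\lambda r}{p}\Big)^pdr+k_2\Big(1+\frac{\lambda\theta}{p}\Big)^p-(\lambda+k_2+k_1\tau).
\end{equation}
As $p$ increases, $G_p$ increases locally uniformly to
\[
G_\infty(\lambda)=\frac{(k_1+k_2\lambda)\e^{\lambda\theta}-P(\lambda)}{\lambda},\qquad G_\infty(0)=k_1(\theta-\tau).
\]
This limit is positive on $[0,\infty)$ because $\theta>\tau_f>\tau$. Also $G_p\ge G_2>0$ outside a fixed bounded interval. We can therefore fix $p$ with $G_p\ge0$ on $[0,\infty)$.

For any $\kappa>0$, let
\[
\Phi(t)=\kappa t_+^p,\qquad Y(t)=\int_t^{t+\theta}\Phi,
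\]
where $t_+=\max\{t,0\}$. Multiplying $G_p(p/t)\ge0$ by $\Phi(t)$ gives
\begin{equation}\label{eq:TW}
\Phi'(t)\le k_1\big(Y(t)-\tau\Phi(t)\big)+k_2\big(\Phi(t+\theta)-\Phi(t)\big)
\end{equation}
for $t>0$, and the inequality is trivial for $t\le0$. This is the condition of Lemma~\ref{lem:mono} for two copies of $\Phi$ separated by the lag $\theta$.

\subsection{The Switching Threshold}

We take the relation between gap and speed along this profile as the threshold. For a given rate $b$, set
\begin{equation}\label{eq:thr}
\kappa=\frac{2b}{(p+1)\theta^{p-1}},\qquad
\delta(w)=\int_0^\theta\big(w_+^{1/p}+\kappa^{1/p}r\big)^pdr,\qquad
s_c(v)=s^*-\delta(v_d-v).
\end{equation}
Then $\delta(\Phi(t))=Y(t)$ for $t\ge0$. Each follower uses the rule
\begin{equation}\label{eq:rule}
\I_i=1\ \text{ if }s_i>s_c(v_i),\qquad \I_i=0\ \text{ if }s_i<s_c(v_i),\qquad \I_i\in[0,1]\ \text{ if }s_i=s_c(v_i).
\end{equation}
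This is~\eqref{eq:sigmoid} with $\alpha=\infty$ and with sliding allowed. It uses only the vehicle's own gap and speed.

\begin{theorem}\label{thm:rule}
For every $N$ and every maneuver of size $\Delta$ and rate $b$, the rule~\eqref{eq:thr}--\eqref{eq:rule} produces exactly one motion. This motion satisfies, for all followers and all times,
\[
v_{i-1}\le v_i,\qquad 0\le-\dot v_i\le p\kappa^{1/p}\Delta^{1-1/p},\qquad s_i\ge s^*-\delta(\Delta).
\]
\end{theorem}

\begin{proof}
Let $\Omega(y)=0$ for $y\le Y(0)$, and let $\Omega(Y(t))=\Phi(t)$ for $t\ge0$. Since $p\ge2$ and $Y'>0$ on $[0,\infty)$, the function $\Omega$ is nondecreasing and has a locally Lipschitz derivative. Let $\beta(w)=p\kappa^{1/p}w^{1-1/p}$, so that $\Phi'=\beta(\Phi)$.

Call a nondecreasing Lipschitz function $u:[0,\infty)\to[0,\Delta]$ with $u(0)=0$ \emph{admissible} if
\begin{enumerate}
\item[(A1)] $u(t)\le\Phi(\theta)$ whenever $\int_0^tu\le Y(0)$, and
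\item[(A2)] $\dot u\le\beta(u)$ almost everywhere on $\{u\ge\Phi(\theta)\}$.
\end{enumerate}
The leader's $w_0$ is admissible. Indeed, $w_0^2\le2b\int_0^tw_0$, while $2bY(0)=\Phi(\theta)^2$ and $b\le\Phi'(\theta)$. We proceed by induction, with an admissible $u=w_{i-1}$.

\emph{Construction.} Solve $\dot y=u-\Omega(y)$ with $y(0)=0$, and put $w=\Omega(y)$. Then
\[
\frac{d}{dt}(u-w)=\dot u-\Omega'(y)(u-w),
\]
so $w\le u$. Hence $y$ and $w$ are nondecreasing and exist for all time. Until the first time $t_0$ at which $y=Y(0)$, we have $w=0$ and $H_i\ge0$, and the vehicle obeys~\eqref{eq:rule} in CC mode.

For $t\ge t_0$, write $y=Y(\phi)$ with $\phi\ge0$. Then $w=\Phi(\phi)$, the vehicle is on the threshold, and
\[
\dot\phi=\frac{u-\Phi(\phi)}{\Phi(\phi+\theta)-\Phi(\phi)} .
\]
By (A1), $\Phi^{-1}(u)-\phi\le\theta$ at $t_0$. On any interval where this inequality fails, $\dot\phi>1$, whereas $\frac{d}{dt}\Phi^{-1}(u)=\dot u/\beta(u)\le1$ by (A2). The difference decreases on such an interval, so it can never rise above $\theta$. Therefore $0\le\dot\phi\le1$.

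Using $Y\ge\theta\Phi\ge\tau\Phi$ and~\eqref{eq:TW}, we get
\[
H_i=k_1\big(Y(\phi)-\tau\Phi(\phi)\big)+k_2\dot\phi\,\big(\Phi(\phi+\theta)-\Phi(\phi)\big)\ge\dot\phi\,\Phi'(\phi)=\dot w .
\]
By Lemma~\ref{lem:mono}, $(y,w)$ is a solution under~\eqref{eq:rule}. It satisfies $y\le\delta(w)$ and $0\le\dot w\le\beta(w)$, which give the stated bounds and (A2) for $w$. Property (A1) for $w$ follows from
\[
\int_0^tw\ge\int_0^{w(t)}\frac{x\,dx}{\beta(x)}=\int_0^{\Phi^{-1}(w(t))}\Phi .
\]

\emph{Uniqueness.} Let $(\check y,\check w)$ be any solution under~\eqref{eq:rule} behind the same $u$, and put $\sigma=\check w-\Omega(\check y)$. In CC and ACC mode, respectively, $\dot\sigma$ equals
\[
A_1=-k_P\check w-\Omega'(\check y)(u-\check w),\qquad
A_0=k_1(\check y-\tau\check w)+\big(k_2-\Omega'(\check y)\big)(u-\check w).
\]
These expressions are locally Lipschitz in the state, and $A_1\le0\le A_0$ at $(y,w)$. Put $Z=|\sigma|+|\check y-y|$. On a bounded time interval we then have $A_1\le LZ$ and $A_0\ge-LZ$ for some constant $L$.

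If $\sigma>0$, then $\check y<\delta(\check w)$ and the mode is CC. If $\sigma<0$ and $\check y>Y(0)$, then $\check y>\delta(\check w)$ and the mode is ACC. If $\sigma<0$ and $\check y\le Y(0)$, then $A_1=-k_P\check w>0$, so $\dot\sigma\ge-LZ$ for any weight. In all cases $\frac{d}{dt}|\sigma|\le LZ$ almost everywhere. Also $\frac{d}{dt}|\check y-y|\le|\check w-w|\le L'Z$ for some $L'$. Since $Z(0)=0$, Gr\"onwall's inequality gives $Z\equiv0$.
\end{proof}

\begin{remark}[Finite steepness]
Use the threshold~\eqref{eq:thr} in the sigmoid~\eqref{eq:sigmoid} and let $\alpha\to\infty$. Every limit furnished by Remark~\ref{rem:limit} obeys~\eqref{eq:rule}. By uniqueness, the sigmoid motions converge to that of Theorem~\ref{thm:rule} for each fixed $N$, uniformly on bounded time intervals. We do not claim uniformity in $N$.
\end{remark}

\subsection{The Feasible Region}

As $b\to0$, we have $\delta(\Delta)\to\theta\Delta$, and $\theta$ can be taken arbitrarily close to $\tau_f$. The design thus meets the obstruction of Section~\ref{sec:front}.

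\begin{theorem}[Sharp braking limit]\label{thm:main}
Assume~\eqref{eq:U}, and let the platoon start at speed $v_d$ with gaps $s^*$. For $0<\Delta\le v_d$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\tau_f\Delta<s^*-s_{\min}$.
\item[(b)] There is a maneuver of size $\Delta$ behind which, for every $N$, some monotone motion is safe.
\item[(c)] There are $b>0$ and a continuous threshold $s_c$ for which~\eqref{eq:rule} produces a safe monotone motion for every $N$ and every maneuver of size $\Delta$ and rate $b$.
\end{enumerate}
If~\eqref{eq:C} holds at $\lambda_f$, the equivalence remains true when the word ``monotone'' is deleted from (b).
\end{theorem}

\begin{proof}
Given (a), choose $\theta\in(\tau_f,\rho/\Delta)$, then $p$, and then $b$ so small that $\delta(\Delta)\le\rho$. Theorem~\ref{thm:rule} gives (c), which implies (b). Theorem~\ref{thm:no}(b) shows that either version of (b) implies (a).
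\end{proof}

\begin{remark}
For a full stop, (a) reads $s^*>s_{\min}+\tau_fv_d$. This has the form of the steady safe spacing $s_{\min}+t_rv$ in~\cite{SW}, with $\tau_f$ in place of the reaction time $t_r$. Thus string instability acts as a reaction time, although~\eqref{eq:model} contains no delay.
\end{remark}

\subsection{The Longest Safe Platoon}

Suppose now that $\tau\Delta<\rho<\tau_f\Delta$. The ACC equilibrium at the final speed is then safe, but Theorem~\ref{thm:no} limits how many vehicles can reach it. Let $N(b)$ be the largest $N$ for which some monotone motion behind the ramp of rate $b$ is safe. Define
\[
\Lambda(\theta,\nu)=\int_0^\Delta(\theta-w/\nu)_+\,dw .
\]
This function is continuous, and it increases strictly from $0$ to $\theta\Delta$ as $\nu$ runs over $(0,\infty)$. The solution of $\Lambda(\tau_f,\nu^*)=\rho$ is
\[
\nu^*=\frac{\Delta^2}{2(\tau_f\Delta-\rho)}\quad\text{if }\rho\ge\tfrac12\tau_f\Delta,
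\qquad\qquad
\nu^*=\frac{2\rho}{\tau_f^2}\quad\text{otherwise}.
\]

\begin{theorem}\label{thm:length}
If $\tau\Delta<\rho<\tau_f\Delta$, then $bN(b)\to\nu^*$ as $b\to0$. If~\eqref{eq:C} holds at $\lambda_f$, the limit is the same when all motions are allowed.
\end{theorem}

\begin{proof}
\emph{Upper bound.} For the ramp, $d_0(t)=\int_0^\Delta(t-w/b)_+dw$, so $d_0(N\tau_f)=N\Lambda(\tau_f,bN)$. Proposition~\ref{prop:front} and the first inequality in~\eqref{eq:sum} give $\Lambda(\tau_f,bN)\le\rho+b/(\e\lambda_f^2)$. Hence $\limsup bN(b)\le\nu^*$ in both settings.

\emph{Lower bound: constants.} Take $\nu<\nu^*$ with $\Lambda(\tau_f,\nu)>\tau\Delta$, and then $\theta>\tau_f$ with $\Lambda(\theta,\nu)<\rho$. Fix $p$ for which~\eqref{eq:TW} holds, and fix $\varepsilon\in(0,\frac12)$. Put
\[
\bar\theta=\frac{\Lambda(\theta,\nu)}{\Delta}\in\Big(\tau,\frac\rho\Delta\Big),\qquad
K_1=\frac1{\varepsilon k_1(\bar\theta-\tau)},\qquad K_2=K_1+\theta,\qquad t_*=\bar\theta+\frac1{k_2}.
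\]
Choose $\kappa$ so that $\Phi(pK_2)=bK_2$. Then $\Phi'\le b$ on $[0,pK_2]$. For small $b$ we construct a safe monotone motion with $N=\lfloor(1-\varepsilon)\nu/b\rfloor$ followers.

\emph{Trajectories.} We specify the time $t_i(w)$ at which vehicle $i$ has lost the speed $w\in[0,\Delta]$. Its speed is constant before $t_i(0)$ and after $t_i(\Delta)$. Let $t_0(w)=w/b$ and $t_i=t_{i-1}+\ell_i$, with the following continuous lags.

For $w\le bK_2$, set $\ell_1(w)=t_*+\Phi^{-1}(w)-w/b$. This increases from $t_*$ to $t_*+(p-1)K_2$. After that, let $\ell_1$ decrease with slope $-1/(2b)$ until it reaches $\bar\theta$, and then keep it constant. It reaches $\bar\theta$ at $w=bK_3$, where $K_3$ does not depend on $b$. For $i\ge2$, set
\[
\ell_i(w)=\big(\theta-(w-bK_3)_+/\nu\big)_+ .
\]
For $w<bK_3$ we have $t_i'\ge1/(2b)$, and for $w>bK_3$ we have $t_i'\ge1/b-N/\nu\ge\varepsilon/b$. So the trajectories are well defined, with $0\le\dot w_i\le b/\varepsilon$ and $w_i\le w_{i-1}$.

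\emph{Safety.} From $d_i(t)=\int_0^\Delta(t-t_i(w))_+dw$ we obtain
\[
\int_0^{w_i(t)}\ell_i\le y_i(t)\le\int_0^\Delta\ell_i\le\bar\theta\Delta+O(b),
\]
uniformly in $i$. The right side is below $\rho$ for small $b$.

\emph{Realization by switching.} We check $\dot w_i\le H_i$. For all $w\in[0,\Delta]$ we have $\int_0^w\ell_i\ge\bar\theta w$. For $i=1$ this holds because $\ell_1\ge\bar\theta$. For $i\ge2$ it holds because $\ell_i$ is nonincreasing with mean at least $\bar\theta$. Hence
\[
H_i\ge k_1(\bar\theta-\tau)w_i+k_2(w_{i-1}-w_i)\ge0 .
\]
This settles the case $w_i=0$. If $w_i\ge bK_1$, it gives $H_i\ge b/\varepsilon\ge\dot w_i$.

It remains to treat $0<w_i<bK_1$. For $i=1$ and small $b$, we have $w_0-w_1\ge bt_*$, so $H_1\ge b\ge\dot w_1$. For $i\ge2$, put $\phi=t-t_i(0)$, so that $w_i=\Phi(\phi)$. Then
\[
b\theta<\Phi(pK_2)-\Phi(\phi)\le b(pK_2-\phi),
\]
so $\phi+\theta<pK_2$. The predecessor is therefore still on the power profile, with $w_{i-1}=\Phi(\phi+\theta)$ and $y_i=Y(\phi)$. The required inequality is~\eqref{eq:TW}.

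Lemma~\ref{lem:mono} now gives $\liminf bN(b)\ge(1-\varepsilon)\nu$. Let $\varepsilon\to0$ and $\nu\to\nu^*$.
\end{proof}

\begin{remark}
For a full stop with $\rho\ge\frac12\tau_fv_d$, the number $N(b)$ is asymptotically the leader's braking distance $v_d^2/(2b)$ divided by the gap shortfall $\tau_fv_d-\rho$ of one vehicle. Unlike~\eqref{eq:rule}, the switching in this proof depends on the maneuver and on the vehicle's position in the platoon.
\end{remark}

\section{Numerical results}\label{sec:num}

All figures in this section are evaluations of the formulas above. No simulation is involved.

\subsection{Parameters and the Gain Condition}

We use the values in~\cite{SW}, in SI units:
\[
k_1=0.053,\quad k_2=0.293,\quad \tau=0.937,\quad \eta=10.8,\quad k_P=0.4,\quad v_d=25,\quad l=5 .
\]
They satisfy~\eqref{eq:U} and give $s^*=34.225$~m.

\begin{table}[ht]
\centering
\caption{Values that locate $\lambda_f$.}\label{tab:lambda}
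\begin{tabular}{ccccc}
\toprule
$\lambda$ & $P(\lambda)$ & $1/T(\lambda)$ & $\psi(\lambda)/\lambda$ & $\psi'(\lambda)$\\
\midrule
$0.250$ & $0.20117$ & $1.5934$ & $1.86345$ & $1.8681$\\
$0.255$ & $0.20540$ & $1.6083$ & $1.86343$ & $1.8570$\\
\bottomrule
\end{tabular}
\end{table}

By Table~\ref{tab:lambda} and Lemma~\ref{lem:psi}, $\lambda_f\in(0.250,0.255)$. The front delay is $\tau_f\approx1.863$~s, about twice the time headway. On $[0.250,0.255]$,
\[
\chi\ge1.593\,(2.826-1.609)>1.93,\qquad \mu\ge0.325/0.2055-1>0.58 .
\]
Thus $\chi\mu>1.1$, so~\eqref{eq:C} holds on the whole interval. The obstruction applies to every switching law.

\subsection{Limits Valid for Every Switching Law}

Take $s_{\min}=0$, so that an unsafe motion is a collision. By Theorem~\ref{thm:main}, platoons of every length can absorb a gentle enough slowdown exactly when
\[
\Delta<s^*/\tau_f\approx18.4\ \text{m/s}.
\]
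A full stop would require a set speed below $\eta/(\tau_f-\tau)\approx11.7$~m/s, or a jam distance above $(\tau_f-\tau)v_d\approx23.2$~m.

Table~\ref{tab:N} evaluates~\eqref{eq:Nbound} at $\lambda=0.25$ for a full stop along the ramp. The ten-vehicle platoon of~\cite{SW} has nine followers. Started at the set speed, it cannot avoid a collision at $b=1.1$~m/s$^2$. For small $b$, Theorem~\ref{thm:length} gives $N(b)\sim\nu^*/b$ with $\nu^*\approx25.3$~m/s$^2$.

\begin{table}[ht]
\centering
\caption{Upper bound on the number of followers that can stop from $25$~m/s without collision.}\label{tab:N}
\begin{tabular}{lcccc}
\toprule
Leader deceleration $b$ [m/s$^2$] & $0.1$ & $0.5$ & $1.0$ & $1.1$\\
\midrule
Followers, at most & $219$ & $30$ & $10$ & $8$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Comparison of Thresholds}

The throughput-priority design of~\cite{SW} has $\alpha=0.03$ and $s_c(v)=2+0.5v$. Its equilibrium gap solves
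\[
s-\tau v-\eta+\frac{k_P}{k_1}(v_d-v)\e^{2\alpha(s-s_c(v))}=0 .
\]
The left side increases in $s$, and at $s=0$ it is positive for $0\le v\le17.9$. That design therefore has no collision-free equilibrium after a speed drop of $7.1$~m/s or more.

For a curved threshold, take $p=2$ and $\theta=2.06$. Then $G_2(\lambda)\approx0.0595-0.2840\lambda+0.3495\lambda^2$, which has negative discriminant. With $b=1$, formula~\eqref{eq:thr} gives
\[
s_c(v)\approx33.28-2.06\,(25-v)-2.414\sqrt{25-v},\qquad v\le25 .
\]
By Theorem~\ref{thm:rule}, this threshold keeps every gap above $2.6$~m in a platoon of any length, for every maneuver of size at most $11$~m/s and rate $1$~m/s$^2$. No follower brakes harder than $3.8$~m/s$^2$.

Finally, with $s_{\min}=2$~m, the flow bound of Remark~\ref{rem:flow} for monotone full stops is about $1680$~veh/h. The equilibrium flow at the set speed is about $2290$~veh/h.

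\section{Conclusion}\label{sec:conc}

For identical string-unstable linear ACC vehicles in equilibrium at their set speed, the slowdowns that mode switching can absorb at every platoon length are those with $\tau_f\Delta<s^*-s_{\min}$. We proved this for monotone motions with any gains, and for arbitrary switching under~\eqref{eq:C}. A curved threshold in the vehicle's own gap and speed covers the whole feasible range under gentle enough braking. Under~\eqref{eq:C}, communication and preview therefore cannot enlarge that range.

Three questions remain open. We do not know the exact limit for non-monotone motions when~\eqref{eq:C} fails. The obstruction does not cover platoons that start well inside the ACC equilibrium gap, where ACC already requests braking. Finally, we have not determined the best gap loss at a fixed leader deceleration, for which Theorems~\ref{thm:no} and~\ref{thm:rule} give only lower and upper bounds.

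\begin{thebibliography}{99}\small
\bibitem{gunter} G.~Gunter et al. Are commercially implemented adaptive cruise control systems string stable? \emph{IEEE Trans. Intell. Transp. Syst.} 22, 2021.
\bibitem{SW} M.~Shang and S.~Wang. A unified dynamical modeling framework for cruise control and adaptive cruise control. arXiv:2608.23827, 2026.
\bibitem{lunze} J.~Lunze. Adaptive cruise control with guaranteed collision avoidance. \emph{IEEE Trans. Intell. Transp. Syst.} 20, 2019.
\bibitem{theodosis} D.~Theodosis, A.~Samii and N.~Bekiaris-Liberis. A nonlinear CTH-based adaptive cruise controller with safety and string stability guarantees. arXiv:2607.24228, 2026.
\bibitem{karafyllis} I.~Karafyllis, D.~Theodosis and M.~Papageorgiou. Nonlinear adaptive cruise control of vehicular platoons. arXiv:2007.07054, 2020.
\bibitem{trakas} P.~S. Trakas, C.~P. Bechlioulis and T.~Berger. Safe platooning under input constraints with link-wise velocity string stability. arXiv:2610.39964, 2026.
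\bibitem{seiler} P.~Seiler, A.~Pant and K.~Hedrick. Disturbance propagation in vehicle strings. \emph{IEEE Trans. Automat. Control} 49, 2004.
\bibitem{middleton} R.~H. Middleton and J.~H. Braslavsky. String instability in classes of linear time invariant formation control with limited communication range. \emph{IEEE Trans. Automat. Control} 55, 2010.
\bibitem{farnam} A.~Farnam and A.~Sarlette. Towards a comprehensive impossibility result for string stability. arXiv:1804.04858, 2018.
\bibitem{ward} J.~A. Ward and R.~E. Wilson. Criteria for convective versus absolute string instability in car-following models. \emph{Proc. R. Soc. A} 467:2185--2208, 2011.
\bibitem{weinberger} H.~F. Weinberger. Long-time behavior of a class of biological models. \emph{SIAM J. Math. Anal.} 13, 1982.
\bibitem{saarloos} W.~van Saarloos. Front propagation into unstable states. \emph{Phys. Rep.} 386, 2003.
\bibitem{ebert} U.~Ebert, W.~Spruijt and W.~van Saarloos. Pattern forming pulled fronts: bounds and universal convergence. arXiv:nlin/0312010, 2003.
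\bibitem{willems} J.~C. Willems. Dissipative dynamical systems, Part I: General theory. \emph{Arch. Rational Mech. Anal.} 45, 1972.
\bibitem{filippov} A.~F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\bibitem{newell61} G.~F. Newell. Nonlinear effects in the dynamics of car following. \emph{Oper. Res.} 9, 1961.
\bibitem{newell02} G.~F. Newell. A simplified car-following theory: a lower order model. \emph{Transp. Res. B} 36, 2002.
\end{thebibliography}

\end{document}
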